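# Approximating Arbitrary Flows by Deflation-Inflation on Singular Completion Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The deflation-inflation method of Gurvits and Yianilos, also known as Gaussian iterative proportional scaling, converges when its constraints have a positive definite solution. It is shown how far this hypothesis can be weakened, the prescribed marginals remaining positive definite. If there is a positive semidefinite solution and the singularity degree is at most one, the cyclic iteration still converges. At degree two it can imitate arbitrary dynamics. For every Lipschitz vector field pointing into a fixed cube, and every tolerance, a matrix completion problem and a cyclic order of its edges are constructed with the following property. When the iteration is started at the identity, certain entries of the iterate eventually form a pseudo-orbit of the field, in logarithmic time, and do so forever. The same holds with maximal cliques in place of edges.

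*Keywords:* Maximum determinant completion, iterative proportional scaling, Gaussian graphical model, Bregman projection, singularity degree, pseudo-orbit.

## 1 Introduction

Given subspaces $X_i$ of $\mathbb R^n$ and matrices $Q_i\succ0$, one seeks a covariance matrix $P$ whose marginal on each $X_i$ is $Q_i$. In a *completion problem* the subspaces are spanned by the edges, or the maximal cliques, of a graph on the coordinates.

The deflation-inflation method of Gurvits and Yianilos [6] imposes the marginals one at a time. Their Theorem 1 says that it converges if a positive definite solution exists. For completion problems this goes back to Speed and Kiiveri [9]. The edgewise and cliquewise iterations, started at the identity, are standard ways to fit a Gaussian graphical model [7].

When the $Q_i$ come from a sample covariance matrix, a semidefinite solution always exists, but a definite one need not. There are reasons to expect convergence anyway. For finite probability tables, Csiszár [5] proved that the corresponding iteration converges from a positive table even when every solution has zeros. Sremac, Woerdeman and Wolkowicz [10] proved that a natural path of perturbed maximum determinant solutions converges whenever the solution set is nonempty and bounded. Nonconvergence is known for related Bregman methods with distance functions designed for the purpose [4, 8].

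This paper locates the limit of the convergence theorem in terms of Sturm's *singularity degree* [11], which is zero when a definite solution exists. Theorem 1 extends convergence to degree one.

Theorem 2, the main result, concerns degree two. Take any Lipschitz vector field pointing strictly into the cube $[0.35,0.45]^d$, any initial point, and any $\epsilon>0$. We construct a completion problem and a cyclic order for which the iteration, started at the identity, brings $d$ of its entries within $\epsilon$ of that point. From then on they follow the field within $\epsilon$ between sweeps $k$ and $k/\epsilon$, for every $k$, with time proportional to $\log k$. In particular their limit points can approximate any compact connected subset of the cube. The graph, data and order depend on the field, the point and $\epsilon$.

The mechanism is as follows. A cycle whose data are barely feasible contributes a term to $P^{-1}$ whose coefficient grows like $\sqrt k$. When the updates of two such cycles are interleaved, one coefficient gains at the expense of the other, at a rate set by an unspecified covariance between the cycles. Constraints of degree two make that covariance an arbitrary polynomial in quantities that measure the coefficients.

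Several ideas are borrowed. Our cycles lie on the boundary of the region described by Barrett, Johnson and Tarazaga [2]. Sun and Ye [12] exploited cyclic updates in nearly parallel directions. Comparing an iteration with a flow over successive windows is standard in stochastic approximation [3]. Andrade, Frongillo and Piliouras [1] used polynomial approximation to prove a universality theorem for learning in games.

## 2 The Basic Framework

We identify symmetric matrices with quadratic forms, so that $uv\bullet P$ is the covariance of $u$ and $v$. Let $L$ be the span of the forms supported on the $X_i$, and write $K=P^{-1}$. The step for constraint $i$ is

$$K^+=K+\mu,\qquad \mu=Q_i^{-1}-(P_{X_i})^{-1},\qquad P^+=P-P(\mu-\mu Q_i\mu)P, \tag{1}$$

where blocks are padded with zeros. A *sweep* takes each constraint once, in a fixed order, and $K_k,P_k$ are the matrices after $k$ sweeps. Throughout, $D\succeq0$ is a solution. Put

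$$f(K)=K\bullet D-\log\det K,\qquad g=\max_i\|P_{X_i}-Q_i\|.$$

Note that $H\bullet(P-D)=O(\|H\|g)$ for $H\in L$.

**Proposition 1** *No step increases $f$. Moreover:*

1. *A step that lowers $f$ by $\Delta$ has $\|\mu\|=O(\sqrt\Delta+\Delta)$.*
2. *A sweep that lowers $f$ by $\Delta\le1$ starts with $g=O(\sqrt\Delta)$.*
3. *$f(K_0)-f(K_k)=O(\log k)$.*

**proof:** A step lowers $f$ by $\sum(x-1-\log x)$, where $x$ ranges over the eigenvalues of $(P_{X_i})^{-1}Q_i$. Thus $|x-1|=O(\sqrt\Delta+\Delta)$, giving part 1. The eigenvalues of $P^{-1}P^+$ are these $x$ and ones, and each marginal is correct at some point of the sweep. This gives part 2. Finally $\mu\preceq Q_i^{-1}$, so $\|K_k\|=O(k)$, and $f(K)\ge-\log\det K$. $\square$

A *reduction* of a subspace chooses $H\in L$ with $H\bullet D=0$ that is positive semidefinite on the subspace, and passes to its null space there. The singularity degree is the least number of reductions leading from $\mathbb R^n$ to the range $U$ of a solution. This $U$ contains the range of every solution.

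**Theorem 1** *Suppose that the singularity degree is at most one. From any $P_0\succ0$ and in any cyclic order, the iterates converge to the solution $\bar P$ that minimizes $K_0\bullet P-\log\det P_U$.*

**proof:** Index blocks by $1$ for $U$ and $2$ for $U^\perp$. The objective is strictly convex and coercive, so $\bar P$ exists, and $\bar P_{11}^{-1}=\bar K_{11}$ for some $\bar K\in K_0+L$. Take $D=\bar P$. The reducing form shows that $P_{22}=O(g)$. Put

$$R=K_{12}K_{22}^{-1}K_{21}=K_{11}-P_{11}^{-1},$$

$$\Gamma=R\bullet\bar P_{11}+\big[P_{11}^{-1}\bullet\bar P_{11}-\log\det(P_{11}^{-1}\bar P_{11})-\dim U\big],$$

$$\Psi=R\bullet(P_{11}+\bar P_{11})+(\bar P_{11}^{-1}-P_{11}^{-1})\bullet(P_{11}-\bar P_{11}).$$

Then $0\le\Gamma\le\Psi$ and $f=\Gamma-\log\det K_{22}+\text{const}$.

We claim that $\Gamma\to0$ whenever $g^2(1+\|K\|)\to0$. Both $K_{11}$ and $P_{11}$ are $O(1+\Psi)$. A fixed linear right inverse therefore gives $H\in L$ with the same $11$ and $12$ blocks as $K-\bar K$, and with $\|H\|=O\big((1+\Psi)\sqrt{1+\|K\|}\big)$. Since $K_{12}\bullet P_{12}=-R\bullet P_{11}$,

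$$\Psi=-H\bullet(P-\bar P)+H_{22}\bullet P_{22}-2\bar K_{12}\bullet P_{12}=(1+\Psi)\,O\big(g\sqrt{1+\|K\|}+\sqrt g\big).$$

This proves the claim.

By Proposition 1, $\|K\|=O(\sqrt{k\log k})$ through sweep $k+1$, and some sweep between $k/4$ and $k/2$ starts with $g^2=O(\log k/k)$. There $\Gamma=o(1)$ and $K_{22}^{-1}\preceq P_{22}=O(g)$. Since $f$ decreases and $\Gamma\ge0$, the value of $\log\det K_{22}$ never afterwards falls more than $o(1)$ below its value there. So between sweeps $k/2$ and $k+1$ the least eigenvalue of $K_{22}$ is $k^{1/2-o(1)}$.

Some sweep between $k-k^{3/4}$ and $k$ starts with $g^2=O(k^{-3/4}\log k)$, and there again $\Gamma=o(1)$. From then through sweep $k+1$, $K$ moves by $O(k^{3/8}\sqrt{\log k})$, so $\log\det K_{22}$ changes by $o(1)$. Hence $\Gamma\to0$ along all steps. Thus $P_{11}\to\bar P_{11}$, $R\to0$ and $K_{22}^{-1}\to0$, and block inversion gives $P\to\bar P$. $\square$

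Tanigawa [13, Theorem 5.8] proved that a feasible completion problem with no edge correlation $\pm1$ has degree at most one if its graph is a clique sum of chordal and $K_4$-minor-free graphs. Theorem 1 therefore covers these graphs.

## 3 The Ring Setting

Let $q_1,\dots,q_d$ be real polynomials in $\xi=(\xi_*,\xi_0,\xi_1,\dots,\xi_d)$. We build a completion problem from them, a large even integer $N$, and a small $\nu\ge0$. Vertices are identified with their variables. Put $c=\cos(\pi/N)$, $s=\sin(\pi/N)$ and $\kappa=2c/s$.

**Rings.** For each $j\in\{*,0,1,\dots,d\}$ take a cycle $x_0,\dots,x_{N-1}$, with the convention $x_N=-x_0$. Its $i$th edge is $x_{i-1}x_i$. Define

$$\Omega_j=\frac1s\sum_{i=1}^N\big(cx_{i-1}^2+cx_i^2-2x_{i-1}x_i\big).$$

Its eigenvalues are $(2/s)\big(c-\cos((2l+1)\pi/N)\big)\ge0$. Writing $r=x_0$ and $w=x_{N/2}$, its null space is the plane

$$x_i=R_i\triangleq r\cos(i\pi/N)+w\sin(i\pi/N).$$

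We use the vertices $x_2,x_4,\dots$ in turn as *sites*. The number used does not depend on $N$. To a site $x_i$ belongs the linear form $\alpha=x_i-(x_{i-1}+x_{i+1})/(2c)$. Completing squares writes $\Omega_j=\kappa\sum\alpha^2$, with $N-2$ forms $\alpha$ that include those of the sites. Together with $r$ and $w$ they are coordinates on the ring.

**Sensors.** A *star* on a site $x_i$ and vertices $u,a,b$ has a new *center* $z$. Its edges are $ux_{i-1}$, $ux_{i+1}$, and all pairs from $\{z,x_i,u,a,b\}$ except $ux_i$ and $ab$. It carries a sign, and we replace the coordinate $z$ by

$$\gamma=z-(x_i+u+a\pm b).$$

A *link* between two sites has new vertices $u,v,a,b$. It consists of a positive star on the first site and $u,a,b$, and a negative star on the second site and $v,a,b$. Tildes mark quantities belonging to the second site.

A *sensor of type $j$* takes a fresh first site on ring $0$ and a fresh second site on ring $j$, and joins them by two links. Primes mark the second link. Sensors of type $0$ are called *timers*.

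**Chains.** For each monomial $C\xi_{j_1}\cdots\xi_{j_l}$ of each $q_j$, take new sensors of types $j_1,\dots,j_l$ and new vertices $h,h'$. Add the *chain edges* $hu_1,\ u_1'u_2,\ \dots,\ u_l'h'$, or just $hh'$ if $l=0$. Join $h$ to $x_1,x_3$ of ring $j$, and $h'$ to $x_1,x_3$ of ring $*$. Make the vertices $h$ of each $q_j$ pairwise adjacent, and make all the $h'$ pairwise adjacent.

Finally add one more sensor of each type $1,\dots,d$. The covariances of their nonadjacent pairs $uu'$ after $k$ sweeps form the *output* $p_k\in\mathbb R^d$.

**Data.** The coordinates other than the $\alpha$'s and $\gamma$'s are the *base variables*. The prescribed marginals are those of the following covariance $D$.

- All $\alpha$'s and $\gamma$'s vanish, except that the $\gamma$'s of timers are independent with variance $\nu$.
- Base variables have variance one. Apart from $w_*,w_1,\dots,w_d$ they are independent, except that the two ends of each chain edge have correlation $1/2$.
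- With independent noise terms that make the variances one,

$$w_j=\pi N^{-1/4}\sum_{\text{chains of }q_j}2^{l+1}C\,h+\text{noise},\qquad w_*=N^{-1/4}\sum_{\text{all chains}}h'+\text{noise}. \tag{2}$$

Each ring edge is a maximal clique. Any other clique contains at most one ring vertex. If it contains a center, it omits two of the four neighbors of that center. So all prescribed marginals are positive definite, and apart from the ring edges they are so uniformly in large $N$.

**Order.** A sweep first takes all edges, or all maximal cliques, other than the ring edges. It then takes edges $1,\dots,N/2$ of rings $*,0,1,\dots,d$, ring by ring. It ends with edges $N/2+1,\dots,N$ of the rings in the same order.

To describe large $K\in L$ we rescale by a parameter $t\ge1$. Multiply each $\alpha$ by $t^{1/2}$ and each $\gamma$ by $t^{1/4}$, except that the $\gamma$'s of timers are multiplied by $(\nu+t^{-1/2})^{-1/2}$. Write $\hat K,\hat P,\hat D$ for matrices in the new coordinates. Put $\lambda=\nu/(\nu+t^{-1/2})$ for timers and $\lambda=0$ for other sensors.

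In the next two propositions, limits are taken with $N$ fixed, $t\to\infty$, $\nu\to0$ and $\lambda$ convergent.

**Proposition 2** *$L$ has a basis consisting of the $\Omega_j$ and forms $H_l$ with the following property. For suitable $0<t_l\le t^{1/2}$, the forms $t_lH_l$, written in the new coordinates, converge to:*

1. *$r^2,rw,w^2$ and all $r\alpha,w\alpha$, for each ring;*
2. *the squares of the other base variables, and the monomials of the non-ring edges that contain no center, with $x_i$ replaced by $R_i$;*
3. *$\gamma R_i,\gamma u,\gamma a,\gamma b$, for each star;*
4. *$ab$ and $\gamma^2+\tilde\gamma^2-2(1-\lambda)(u\alpha+v\tilde\alpha)$, for each link.*

*These limits and the $\Omega_j$ are linearly independent.*

**proof:** Suppose that a form supported on a ring is quadratic in the $\alpha$'s alone. Its matrix annihilates the plane, so each row is a multiple of the relation $2cR_i-R_{i-1}-R_{i+1}=0$. By symmetry the form is a multiple of $\Omega_j$. Hence, modulo terms quadratic in $\alpha$, the $2N$ forms on the ring span all $2N-1$ forms of item 1.

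For item 2 use the monomials themselves. In a star, modulo $L$,

$$\gamma x_i\equiv\gamma u\equiv-u\alpha,\qquad \pm\gamma a\equiv\gamma b\equiv-ab,\qquad \gamma^2\equiv2u\alpha\pm2ab.$$

So $\gamma x_i,\gamma u,\gamma a,\gamma b$ lie in $L$ after adding multiples of $u\alpha$ and $\gamma^2$, which vanish in the limit. This gives item 3. For item 4 use $ab+u\alpha-\gamma^2/2$ and the *link form* $\gamma^2+\tilde\gamma^2-2u\alpha-2v\tilde\alpha$.

The limits are independent by inspection, since a vertex outside the rings has at most two neighbors on each ring. With the $\Omega_j$, their number is $\dim L$. $\square$

Reduce first by $\sum\Omega_j$, and then by the sum of the link forms outside timers. This leaves the range of $D$, so the singularity degree is at most two.

For $K\in L$ write

$$K=\sum_j y_j\Omega_j+\sum_l\theta_lt_lH_l.$$

The vector $y$ does not depend on $t$. Up to a constant, $f(K)$ equals

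$$\varphi_t(y/t,\theta)\triangleq\hat K\bullet\hat D-\log\det\hat K.$$

By Proposition 2, $\varphi_t$ converges to a strictly convex function $\varphi$, locally uniformly on the domain of $\varphi$.

We next show that $y$ nearly determines $P$. Let $\psi(\sigma)=\sigma(1+\sigma)/(1+2\sigma)$, an increasing function. For $y>0$, assign *loads* $\sigma,\tilde\sigma$ to the two sites of a sensor of type $j$ by

$$\begin{aligned}&y_0\psi(\sigma)=y_j\psi(\tilde\sigma),\quad \sigma+\tilde\sigma=1&&(j\ne0),\\ &\tilde\sigma=\sigma,\quad 2\sigma+\sqrt{\kappa\nu^2y_0\,\psi(\sigma)}=1&&(j=0).\end{aligned}\tag{3}$$

The sensor's *reading* is $\xi_j(y)=\sigma/(1+\sigma)$. For $j\ne0$ we have $y_j/y_0=\rho(\xi_j)$, where $\rho$ is an increasing diffeomorphism from $(0,1/2)$ to $(0,\infty)$ with $\rho(1/3)=1$. The timer reading $\xi_0$ is a continuous, strictly decreasing function of $\kappa\nu^2y_0$. Put

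$$\delta_j(y)=\frac{N-2+2\,(\text{total load on ring }j)}{y_j}=\frac{N+O(1)}{y_j}. \tag{4}$$

Define $\Pi(\xi)$ like $D$ with $\nu=0$, with two changes. In each sensor, $uu'$ and $vv'$ have correlations $\sigma/(1+\sigma)$ and $\tilde\sigma/(1+\tilde\sigma)$. Each chain $h,u_1,u_1',\dots,h'$ is a Markov chain.

Then $\Pi$ has the marginals prescribed for $\nu=0$. Correlations multiply along a chain, so by (2) the only covariances between the planes of different rings are

$$w_jw_*\bullet\Pi=\pi q_j(\xi)/\sqrt N,\qquad 1\le j\le d. \tag{5}$$

**Proposition 3** *Let $K\in L$, $K\succ0$, and $y/t\to\hat y>0$. Then $\varphi(\hat y,\cdot)$ has a unique minimizer. If $\varphi_t(y/t,\theta)$ is bounded above, then $\theta,\hat K,\hat P$ are bounded. If either $g=o(t^{-1/2})$ or $\limsup\varphi_t(y/t,\theta)\le\min\varphi(\hat y,\cdot)$, then $\theta$ tends to the minimizer, and*

$$P-\Pi(\xi(y))\to0,\qquad t\big(\Omega_j\bullet P-\delta_j(y)\big)\to0. \tag{6}$$

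**proof:** For each sensor the equations

$$\kappa\hat y_0\psi(\sigma)=\kappa\hat y_j\psi(\tilde\sigma)=(1-\lambda)^2\ell^2,\qquad \sigma+\tilde\sigma+\lambda\ell=1$$

have a unique solution with $\ell>0$ and $\sigma,\tilde\sigma\ge0$, by monotonicity in $\ell$. It is continuous in $(\hat y,\lambda)$ and agrees with (3) when $y=t\hat y$.

Give $(\alpha,u,u')$ the inverse covariance

$$\kappa\hat y_0\alpha^2-2(1-\lambda)\ell(u+u')\alpha+(1+\sigma)(u^2+u'^2).$$

Direct calculation gives

$$\operatorname{Var}\alpha=\frac{1+2\sigma}{\kappa\hat y_0},\quad \operatorname{Var}u=1,\quad (1-\lambda)\operatorname{Cov}(u,\alpha)=\frac\sigma\ell,\quad \operatorname{Cov}(u,u')=\frac{\sigma}{1+\sigma}.$$

Treat $(\tilde\alpha,v,v')$ likewise. Join the paths $u,\alpha,u'$ into Markov chains along the chain edges, and define the $w$'s by (2). Make everything else independent. Here each $\gamma$ has variance $1/\ell$, each remaining $\alpha$ of ring $j$ has variance $1/(\kappa\hat y_j)$, and each remaining base variable has variance one.

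The inverse covariance of this normal density is $\sum\hat y_j\Omega_j$ plus a combination of the forms in Proposition 2. Its covariance agrees with $\lim\hat D$ on each of those forms. For a link form the common value is $2(1-\sigma-\tilde\sigma)/\ell=2\lambda$. These are the stationarity conditions, so we have found the minimizer.

Fix a small ball about it. On its boundary, $\varphi_t(y/t,\cdot)$ eventually exceeds its value at the center by a fixed amount. By convexity, it grows at least at a fixed linear rate outside the ball. An upper bound on $\varphi_t$ therefore bounds $\theta$ and $\hat K$. It also bounds $\det\hat K$ from below, and so bounds $\hat P$.

Since $\nabla_\theta\varphi_t=O(t^{1/2}g)$, either of the last two hypotheses eventually forces $\theta$ into the ball. The covariance constructed above then gives (6). $\square$

## 4 Local Analysis

We derive an equation of motion for $y$. Let $W$ be the space of tuples $\omega=(\omega_i)$, with one form supported on each constraint, such that $\sum\omega_i=\sum Y_j(\omega)\Omega_j$ for some vector $Y(\omega)$. Numbering the constraints in sweep order, put

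$$\langle A,A'\rangle=\operatorname{tr}(A\Pi A'\Pi),\qquad |\omega|^2=\sum_i\langle\omega_i,\omega_i\rangle,\qquad B(\omega,\mu)=\sum_{l\le i}\langle\omega_i,\mu_l\rangle.$$

The marginals of $\Pi$ are definite, so $|\cdot|$ is a norm. Since $\Omega_j\Pi=0$, we have $B(\omega,\omega)=|\omega|^2/2$ on $W$. Thus for each vector $\delta$ there is a unique $\mu\in W$ with

$$B(\omega,\mu)=Y(\omega)\cdot\delta\quad\text{for all }\omega\in W. \tag{7}$$

Define $M(\xi)\delta=Y(\mu)$. The equation of motion, with time measured in sweeps, will be

$$\dot y=M(\xi(y))\,\delta(y). \tag{8}$$

For $G\in\mathbb R^d$ let $Z(G)$ be the skew matrix with entries $Z_{j*}=G_j=-Z_{*j}$ for $1\le j\le d$, and zeros elsewhere.

**Lemma 1** *As $N\to\infty$, $N\,M(\xi)=I+Z(q_1(\xi)^2,\dots,q_d(\xi)^2)+O(1/N)$, uniformly in $\xi$.*

**proof:** We first solve (7) on the subspace $W^\circ$ of tuples supported on ring edges. On one ring such a tuple is

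$$\omega_i=\frac Ys\big(cx_{i-1}^2+cx_i^2-2x_{i-1}x_i\big)+\beta_ix_i^2-\beta_{i-1}x_{i-1}^2,\qquad \beta_0=\beta_N.$$

Put $T_i=-r\sin(i\pi/N)+w\cos(i\pi/N)$, so that $R_{i+1}=cR_i+sT_i$ and $T_{i+1}=cT_i-sR_i$. On the plane,

$$\omega_i=S_i-S_{i-1},\qquad S_i=YR_iT_i+\beta_iR_i^2.$$

Mark the coordinates of $\mu$ by primes. The ring contributes $\sum_i\langle S_i,S_i'-S_{i+1}'\rangle$ to $B$.

The first half of the ring sums to $S_{N/2}-S_0$, whose $w^2$ coefficient is $\beta_{N/2}$. The second half sums to the negative of this. Now regard $Y$ and $\beta_i$ as vectors indexed by the rings. The sweep order and (5) give

$$B=Ns^2\,Y\!\cdot Y'+\sum_i\Big[\beta_i\cdot(\beta_i'-c^2\beta_{i+1}')+cs(\beta_i\cdot Y'-Y\!\cdot\beta_i')\Big]+\frac{\pi^2}N\beta_{N/2}\cdot Z\beta_{N/2}'.$$

With $e=-(\pi^2/N)Z\beta_{N/2}'$, equation (7) on $W^\circ$ reads

$$\beta_i'-c^2\beta_{i+1}'+csY'=\mathbf 1_{i=N/2}\,e,\qquad Ns^2Y'-cs\sum_i\beta_i'=\delta.$$

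Summing the first equation over $i$, and also solving it as a recurrence, we obtain

$$NY'=\delta+\frac cse,\qquad \beta_i'=-\frac csY'+\frac{c^{2((N/2-i)\bmod N)}}{1-c^{2N}}\,e.$$

Take $|\delta|=1$. Since $1/(1-c^{2N})-c^2/(Ns^2)=O(1)$, we get $\beta_{N/2}'=-\delta/\pi+O(1/N)$. Therefore

$$NY'=(I+Z)\delta+O(1/N).$$

Also $\beta_i'=O(1)$ and $\beta_i'-\beta_{i+1}'=O(1/N)$. So every component of this solution $\mu^\circ$ has norm $O(1/N)$.

For a unit vector $\delta^*$, let $\mu^*\in W^\circ$ solve the transposed problem $B(\mu^*,\omega)=Y(\omega)\cdot\delta^*$ on $W^\circ$. Reversing the indices and negating $\beta$ and $Z$ gives the same equations. So its components also have norm $O(1/N)$.

It remains to pass from $W^\circ$ to $W$. For $\omega\in W$, the components off the ring edges sum to a combination of squares $x_i^2$ of ring vertices with $1\le i=O(1)$. The coefficients are $O(|\omega|)$. Moving each square to edge $i$ of its ring produces $\bar\omega\in W^\circ$ with $Y(\bar\omega)=Y(\omega)$.

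Each square passes $O(1)$ edges of its own ring, and the first halves of some other rings. Paired with $\mu^\circ$ or $\mu^*$, the former contribute $O(1/N)$, and by (5) so do the latter. Hence

$$B(\bar\omega-\omega,\mu^\circ),\quad B(\mu^*,\bar\omega-\omega)=O(|\omega|/N).$$

Let $\mu$ solve (7) on $W$, and put $E=\mu-\mu^\circ$. Then $B(\omega,E)=B(\bar\omega-\omega,\mu^\circ)$ for all $\omega\in W$. Taking $\omega=E$ gives $|E|=O(1/N)$, and taking $\omega=\mu^*$ gives $B(\mu^*,E)=0$. Therefore

$$Y(E)\cdot\delta^*=B(\mu^*,\bar E)=B(\mu^*,\bar E-E)=O(1/N^2).\qquad\square$$

Call $K\in L$ *quiet* if $K\succ0$, $y>0$ and $g<t^{-2/3}$, where $t$ is the geometric mean of the $y_j$.

**Lemma 2** *Fix $N$, $C_0$ and $\eta'>0$. The following holds for all large enough $t$ and small enough $\nu$. Start at a quiet matrix with geometric mean $t$. Suppose that the solution of (8) from its $y$ keeps its coordinates in $[t/C_0,C_0t]$ for time $2t^2$. Then for $2t^2$ sweeps, $y$ stays within $\eta't$ of that solution and the output stays within $\eta'$ of $(\xi_1(y),\dots,\xi_d(y))$. Some sweep between $t^2$ and $2t^2$ ends at a quiet matrix.*

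**proof:** Otherwise take a sequence of counterexamples with $t\to\infty$ and $\nu\to0$, along which $\lambda$ and the initial $y/t$ converge. We pass to further subsequences freely. Stop the iteration after $2t^2$ sweeps, or after the last complete sweep before $y/t$ leaves the box $[1/(2C_0),2C_0]^{d+2}$.

Since $f$ decreases, Proposition 3 bounds $\theta,\hat K,\hat P$ throughout, and so also the total decrease of $f$. It follows that $P$ is bounded and dominates a fixed positive multiple of $D$. The eigenvalues $x$ in Proposition 1 are then bounded. So each increment, including that of an exit step, is bounded, and its squared norm is at most a constant times the decrease of $f$. Writing $\mu^k$ for the tuple of increments in sweep $k$,

$$\sum_k\|\mu^k\|^2=O(1). \tag{9}$$

By Proposition 1, all but $O(t^{4/3})$ sweeps start with $g<t^{-2/3}$. Every sweep is thus preceded, within $O(t^{4/3})$ sweeps, by such a start. By (9), $y/t$ changes by $o(1)$ in between, and $\varphi_t$ does not increase. The two criteria of Proposition 3 now give (6) uniformly over all sweeps.

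Define $\Lambda_t(k/t^2)=t^{-1}\sum_{k'\le k}\mu^{k'}$ and interpolate linearly. By (9) the derivatives are bounded in $L^2$. So $\Lambda_t$ converges uniformly to some $\Lambda$, and the derivatives converge weakly. Because $K-\sum y_j\Omega_j=O(t^{1/2})$, the limit lies in $W$, and $Y(\Lambda)$ is the limiting change in $y/t$.

After step $i$ the iterate agrees with $D$ on constraint $i$. Pair this with $\omega_i$, expand by (1), and sum over $i$. For $\omega\in W$, with $P$ the matrix at the start of sweep $k$, this gives

$$\sum_jY_j(\omega)\,\Omega_j\bullet P=\sum_{l\le i}\operatorname{tr}(\omega_iP\mu_l^kP)+O(\|\mu^k\|^2).$$

Multiply by $t$ and take the weak limit. The error has integral $O(1/t)$ by (9). By (6), $\Lambda'$ satisfies (7) almost everywhere, with $\delta$ the limit of $t\delta(y)$.

Thus $y/t$ and the rescaled solution of (8) both converge to solutions of the same limiting equation. Its right side is smooth in $y$, so these limits coincide. This also excludes an early stop.

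Finally, some sweep between $t^2+1$ and $2t^2$ lowers $f$ by $O(t^{-2})$. It starts with $g=O(1/t)$, at a quiet matrix. All the conclusions hold, a contradiction. $\square$

## 5 Global Analysis

Let $J=[0.35,0.45]^d$.

**Theorem 2** *Let $F$ be a Lipschitz vector field on $J$ that points strictly inward on every face, with flow $\Phi$. There is $c_F>0$ with the following property. For all $p^*\in J$ and $0<\epsilon<1$ there exist:*

- *a completion problem with positive definite marginals, a positive semidefinite solution, and singularity degree at most two;*
- *a cyclic order of its edges, $d$ unspecified entries, and an integer $k_0$.*

*Starting from $P_0=I$, the values $p_k$ of those entries after $k$ sweeps lie in $J$ for $k\ge k_0$, and*

$$|p_{k_0}-p^*|<\epsilon,\qquad \big|p_{k'}-\Phi_{c_F\log(k'/k)}(p_k)\big|<\epsilon\quad\text{whenever }k_0\le k\le k'\le k/\epsilon. \tag{10}$$

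*The same statement holds with maximal cliques in place of edges.*

We need two more lemmas. The first brings the iteration from the identity into the range of Lemma 2. The second uses the timers to steer the output to $p^*$ and then switch on $F$.

**Lemma 3** *Let $\nu=0$ and $P_0=I$. There are quiet iterates whose geometric means $t$ tend to infinity and for which $y/t$ converges to a positive vector.*

**proof:** All iterates $K$ lie in $L$. Let $\Delta_l=f(K_{2^l})-f(K_{2^{l+1}})$ and

$$A_m=\sum_{l\le m}2^{(l-m)/2}(1+\Delta_l).$$

Proposition 1 gives $A_1+\dots+A_m=O(m)$, so $A_m$ is bounded along a subsequence. For these $m$, rescale by $t=2^{m/2}$. Proposition 1 gives $\|K_k\|=O(t)$ for $k\le2^{m+1}$, and $g=O(1/t)$ for some $k$ between $2^m$ and $2^{m+1}$.

At these iterates $t\,\Omega_j\bullet P$ is bounded above because $\Omega_j\bullet D=0$. It is bounded below because $P\succeq I/\|K\|$. We may assume that it tends to $\delta_j^0>0$.

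By (4), the map $y\mapsto(y_j\delta_j(y)/\delta_j^0)_j$ sends the positive orthant into a compact box inside it. Brouwer's theorem gives $\hat y>0$ with $\delta(\hat y)=\delta^0$. Together with the minimizer of Proposition 3, it minimizes the strictly convex function $\varphi(y,\theta)+\delta^0\cdot y$.

The gradient of $\varphi_t+\delta^0\cdot y$ at the rescaled iterates tends to zero. The convexity argument of Proposition 3 therefore gives $y/t\to\hat y$. Since $g=O(1/t)$, these iterates are eventually quiet. $\square$

Write $y^{-1}=(1/y_j)_j$ and $V(y)=\sum_j\log(\|y\|_1/y_j)$. Bounding $V$ is the same as bounding the ratios of the coordinates. Given a function $G$ of $\xi$, an *$\eta$-solution* is a locally Lipschitz positive curve with

$$\big|\dot y-\big(I+Z(G(\xi(y)))\big)y^{-1}\big|\le\eta\,|y^{-1}|$$

almost everywhere. This notion depends on $N$ and $\nu$ only through $\kappa\nu^2$.

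**Lemma 4** *There is $c_F>0$ such that, given $p^*$ and $\epsilon$, there are a continuous $G:[0,1/2]^{d+2}\to[0,\infty)^d$ and constants $\eta,V_0>0$ with these properties.*

1. *Along an $\eta$-solution the geometric mean increases, and $V$ decreases whenever $V\ge V_0$.*
2. *Fix a starting time and a compact set of positive starting points. If $\kappa\nu^2>0$ is small enough, the readings $(\xi_1,\dots,\xi_d)$ of every such $\eta$-solution satisfy (10) for some $k_0$. From $k_0$ on they lie in a fixed cube interior to $J$.*

**proof:** Moving $p^*$ slightly, assume that it is interior to a smaller cube $J'$ into which $F$ still points strictly. For $p\in J$ define

$$b_j^{\rm off}=\rho(p_j^*)-\frac1{\rho(p_j^*)},\qquad b_j^{\rm on}(p)=\rho(p_j)-\frac1{\rho(p_j)}+2c_F\rho'(p_j)F_j(p).$$

Since $\rho>1$ on $[0.35,0.45]$, both are positive for small $c_F$. Extend $b^{\rm on}$ by projection onto $J$.

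Let $\chi(\xi_0)\in[0,1]$ be continuous, equal to $0$ when $\kappa\nu^2y_0\le1$, and equal to $1$ when $\kappa\nu^2y_0\ge1+\eta$. Put

$$G_j=\min(\rho(\xi_*),2)\,\big[(1-\chi)b_j^{\rm off}+\chi\,b_j^{\rm on}(\xi_1,\dots,\xi_d)\big].$$

This is continuous on the closed cube and bounded independently of $\eta\le1/2$.

Because $Z$ is skew, $\sum\log y_j$ has derivative at least $|y^{-1}|^2/2$. Hence

$$\dot V\le O\big(|y^{-1}|/\|y\|_1\big)-|y^{-1}|^2/2.$$

Large $V$ forces $|y^{-1}|\,\|y\|_1$ to be large. So $\dot V\le-|y^{-1}|^2/4$ when $V\ge V_0$, with $V_0$ independent of $\eta$. This proves part 1.

For part 2, "bounded" means bounded in terms of $\eta$ and the starting conditions, independently of $\kappa\nu^2$. Since $V$ is bounded, $\|y\|_1^2$ grows at most linearly. So $\int|y^{-1}|^2$ diverges, and $V\le V_0$ after a bounded time. From then on $y_0^2$ has derivative $2+O(\eta)$. After a further bounded time, $y_0^2=2k(1+O(\eta))$.

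With $\tau=\log k$ and $\rho_j=y_j/y_0$, we now have

$$2\frac{d\rho_j}{d\tau}=\frac1{\rho_j}-\rho_j+\frac{G_j}{\rho_*}+O(\eta)\quad(1\le j\le d),\qquad 2\frac{d\rho_*}{d\tau}\le\frac1{\rho_*}-\rho_*+O(\eta).$$

The constants in $O(\eta)$ do not depend on $\eta$ or on the starting conditions.

After a bounded time, $\rho_*<2$ permanently. While $\chi=0$, the first equation then brings each $\rho_j$ within $O(\eta)$ of $\rho(p_j^*)$ in bounded time, and keeps it there. If $\kappa\nu^2$ is small, all this happens before $\chi$ leaves zero.

The passage from $\chi=0$ to $\chi=1$ takes $\tau$-time $O(\eta)$. Afterwards the readings $p=(\xi_1,\dots,\xi_d)$ satisfy

$$dp/d\tau=c_FF(p)+O(\eta).$$

For small $\eta$ they remain in $J'$, and Gronwall's inequality gives (10). $\square$

**proof of Theorem 2:** Apply Lemma 4 with $\epsilon/2$. By the Weierstrass theorem, choose polynomials $q_j$ uniformly close to $\sqrt{G_j}$. By Lemma 1 and (4), we can then fix $N$ so large that every solution of (8) is an $\eta/2$-solution, whatever the value of $\nu$.

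Choose $V_1>V_0$ larger than the limit of $V$ along the iterates of Lemma 3. By part 1 of Lemma 4, a solution of (8) that starts with $V\le V_1$ and geometric mean $t$ keeps $V\le V_1$ and has speed $O(1/t)$. It therefore meets the hypothesis of Lemma 2 with a fixed $C_0$.

Take a small $\eta'$. Use Lemma 3 to choose a quiet iterate $K_{k_1}$ with $V<V_1$ and with $t$ above the threshold of Lemma 2. Finitely many steps depend continuously on $\nu$, so these conditions persist for all small $\nu>0$.

Apply Lemma 2 from $K_{k_1}$ to reach the next quiet iterate. Add a linear function of time to the solution of (8), so that it joins the two actual values of $y$. This moves it by at most $\eta't$ and changes its velocity by at most $\eta'/t$. The readings are uniformly continuous in $(\log y_j)_j$, uniformly in $\nu$. So for small $\eta'$ the modified curve is an $\eta$-solution.

The new quiet iterate thus has $V\le V_1$ and a larger geometric mean, and the argument repeats forever. We obtain one $\eta$-solution on $[k_1,\infty)$ whose readings are within $O(\eta')$ of $p_k$ for all $k\ge k_1$.

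Its starting point stays in a compact set as $\nu\to0$. Hence part 2 of Lemma 4 applies once $\nu>0$ is small enough. The flow is Lipschitz over times up to $c_F\log(1/\epsilon)$, so (10) follows provided $\eta'$ was chosen small enough.

Every step applies equally to edges and to maximal cliques. $\square$

**Corollary 1** *For every nonempty compact connected $S\subseteq J$ and $\epsilon>0$, there is a problem as in Theorem 2 for which the limit points of $d$ entries of the iterates form a set within Hausdorff distance $\epsilon$ of $S$.*

**proof:** Approximate $S$ within $\epsilon/2$ by a smooth closed curve interior to $J$. Add two coordinates that run once around a circle, so that the curve becomes embedded. Choose an inward field having it as an exponentially attracting periodic orbit, and take $p^*$ on it.

In a thin tube about the orbit, the flow halves the distance to the orbit over some fixed time longer than the period. Apply Theorem 2 with a small enough tolerance. By induction over windows of that length, $p_k$ stays near the orbit and passes near each of its points in every late window. Now drop the two added coordinates. $\square$

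## 6 Concluding Remarks

In terms of singularity degree, the convergence theorem of [6] extends to degree one and no further. The MAX CUT application there is unaffected, since the identity satisfies its constraints.

The examples also bear on problems that do have a definite solution. Adding a small enough multiple of $I$ to $D$ restores convergence, but by continuity preserves (10) up to any prescribed finite sweep.

We have not estimated the size of the graph or of $k_0$. The output is a pseudo-orbit, and need not stay near one exact orbit for all time. The sweep order is part of the construction, and the skew matrix in Lemma 1 comes entirely from its interleaving. Whether the greedy order of [6] admits similar examples is left open.
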